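\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\mis}{mis}

\title{The Value of Mediation in Approximate\\ Long Cheap Talk is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite games between a fully informed sender and an uninformed receiver, with utilities in $[0,1]$, and ask whether an algorithm can tell how much a trusted mediator adds to long cheap talk. For $\epsilon$-Nash equilibria with $\epsilon>0$, we show that it can. Every conversation, even an infinite one, can be replaced by one with $O(n\eta^{-3}\log(1/\eta))$ rounds, where $n$ is the number of types, at a cost of $\eta$ in the outcome and in the incentives. As a result, the value of mediation can be computed to within $\eta$ in space polynomial in the size of the game, $1/\epsilon$ and $1/\eta$. We also prove lower bounds. It is PSPACE-hard to distinguish games in which a mediator helps neither player from games in which it helps both by a constant amount, both for exact equilibria and for inverse polynomial $\epsilon$. Moreover, for every $\gamma>0$, matching the mediator to within a small constant can take $n^{1-\gamma}$ rounds. For exact equilibria we obtain the lower bounds but no algorithm.
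\end{abstract}

\section{Introduction}

An informed sender who wants to influence a receiver can talk to him directly, or she can go through a trusted mediator. The two options are understood to very different degrees. The outcomes available with a mediator form a polytope with an explicit description. The outcomes available with \emph{long cheap talk}, where the players exchange messages for as long as they like, were characterized by Aumann and Hart~\cite{AH03} through limits of infinite stochastic processes.

Arieli, Geffner and Tennenholtz~\cite{AGT} compare the two by means of the \emph{value of mediation}: the best equilibrium welfare with a mediator divided by the best equilibrium welfare with long cheap talk. They show that a mediator helps neither player if the receiver has two actions, and that it may help both if he has three. They observe that the theorem of Aumann and Hart gives no algorithm for recognizing the games in which a mediator helps, and they leave open the problem of characterizing these games, for a given welfare function or in the Pareto sense. The obstacle is that a search over conversations never ends, since a longer one might always do better.

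We solve the algorithmic problem for all finite games when incentive constraints are imposed up to a tolerance $\epsilon>0$. Our first result removes the obstacle above. At any fixed precision, a number of rounds \emph{linear} in the number of types reproduces everything that can be done with infinitely many. The bound does not depend on the number of actions, on the prior or on the (normalized) utilities. Our second result turns this into an algorithm for the value of mediation. It runs in polynomial space, and in polynomial time if the number of types is fixed, or if the number of actions, the tolerance and the precision are fixed.

Our third result shows that the problem is complete for polynomial space. We construct games in which a mediator can always give both players their best equilibrium payoffs, while unmediated players can come close only by carrying out a successful interactive proof. This hardness also holds for exact equilibria. Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither the games in which a mediator helps nor those in which it does not can be characterized by short, efficiently checkable certificates. Our last result shows that the exponent of the number of types in the first one cannot be lowered.

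\subsection{Related Literature}

Crawford and Sobel~\cite{CS} analyzed communication with a single message. Forges~\cite{Forges} showed that some equilibrium payoffs need conversations without a deadline, and Krishna and Morgan~\cite{KM} showed that a second round can benefit both players. Goltsman et al.~\cite{GHPS} compared multi-round talk with mediation in the uniform-quadratic model. Salamanca~\cite{Salamanca} and Corrao and Dai~\cite{CD} study what mediation gives the sender. The ratio that we compute was defined in~\cite{AGT}, following Ashlagi, Monderer and Tennenholtz~\cite{AMT}.

The closest computational work is that of Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ}. For exact equilibria with a single message, they show that the sender's optimum is NP-hard to approximate, that the decision problem is in NP, and that it is tractable with two actions or a fixed number of types. We know of no earlier general algorithm, or general bound on the number of rounds, for long cheap talk. Related questions have been studied when the parties are committed to a protocol. Braverman and Schneider~\cite{BS} show that information complexity is approached to within $\eta$ in $(N/\eta)^{O(N)}$ rounds, where $N$ is the size of the truth table. Paes Leme et al.~\cite{PSSZ} optimize committed conversations of a given length between agents with two types each, and Basu et al.~\cite{BKMN} prove that certain hulls motivated by secure computation are semi-algebraic. Without commitment there is a further difficulty: an unlikely branch of the conversation cannot simply be neglected, because the sender may steer the play into it.

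Several of our tools are borrowed. Bounding a conversation by a function that is separately concave in beliefs and in promised payoffs is the method of Aumann and Hart~\cite{AH86,AH03}. Smoothing an approximate solution to get a rate of convergence is an idea from numerical analysis (see Krylov~\cite{Krylov}, and Dolzmann and Walkington~\cite{DW} for error estimates for similar envelopes). Our reduction starts from Shamir's theorem~\cite{Shamir}, phrased as a game against nature~\cite{Papadimitriou}, and it stores bits in the receiver's belief in a way that resembles Wiesner's conjugate coding~\cite{Wiesner}. The deviation in Lemma~\ref{lem:timing} is a quantitative version of the one used for the three-action example of~\cite{AGT}. Lemma~\ref{lem:graph} is a variant of the depth-robust graphs of Schnitger~\cite{Schnitger}.

\section{Formal Definitions}

An \emph{information transmission game} $\Gamma$ consists of a set $T$ of $n$ types, a prior $q\in\Delta(T)$ with full support, a set $A$ of $k$ actions, and utilities $u_s,u_r:T\times A\to[0,1]$. The sender learns the type and the receiver chooses the action. Functions of actions are extended linearly to mixed actions $y\in\Delta(A)$. As an input to an algorithm, a game is given by explicit tables of rational numbers. For vectors in $\mathbb{R}^T$, inequalities and the product $p\circ z$ are taken coordinatewise, and $|p|$ is the $\ell_1$ norm.

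\subsection{Games with Communication}

In the \emph{long cheap talk extension} $\Gamma_{CT}$, the players simultaneously send each other finite strings in rounds $1,2,\ldots$, using behavioral strategies. The receiver then plays a mixed action that is a measurable function of the whole transcript. A strategy profile \emph{has $R$ rounds} if both players are silent after round $R$ and the receiver ignores anything sent later. All the profiles that we construct have finitely many rounds, so our results also hold if infinite conversations are excluded. In the \emph{mediator extension} $\Gamma_d$, the players talk only to a trusted mediator, through private channels.

The \emph{outcome} $x(\vec\sigma)\in\Delta(T\times A)$ of a profile $\vec\sigma$ is the joint law of the type and the action. The \emph{regret} $\rho_i(\vec\sigma)$ of player $i\in\{s,r\}$ is the supremum of $i$'s ex ante gain from a unilateral deviation. A profile is an \emph{$\epsilon$-equilibrium} if both regrets are at most $\epsilon$, and an \emph{exact equilibrium} if both are $0$. In the \emph{silent} equilibrium nobody talks and the receiver best responds to $q$.

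\subsection{Protocols}\label{sec:protocols}

A \emph{protocol} $\Pi$ is a finite rooted tree. Each leaf $\ell$ carries a mixed action $y_\ell$. Each inner node is either a \emph{lottery node}, which carries a distribution over its children, or a \emph{message node}, which carries one such distribution for each type. Let $z_\ell(t)$ be the probability that type $t$ reaches $\ell$. Let $\val(\Pi)\in[0,1]^T$ be the vector of best payoffs of the types when they choose freely at message nodes. It equals $u_s(\cdot,y_\ell)$ at a leaf, the average over the children at a lottery node, and the coordinatewise maximum at a message node. The outcome and regrets of $\Pi$ are
\[
x(t,\alpha)=\sum_\ell q_tz_\ell(t)y_\ell(\alpha),\qquad \rho_s=q\cdot\val(\Pi)-u_s\cdot x,
\]
\[
\rho_r=\sum_\ell\max_{\alpha\in A}\sum_t q_tz_\ell(t)u_r(t,\alpha)-u_r\cdot x .
\]

A protocol of depth $R$ with rational lotteries gives a profile of $\Gamma_{CT}$ with $R$ rounds and the same outcome and regrets. At a message node the sender names a child. At a lottery node the players run a jointly controlled lottery~\cite{AM}: each sends a uniform residue modulo a common denominator and the sum selects the child, so neither can bias it alone. Illegal messages are read as a default one. By continuity, irrational lotteries can be made rational with arbitrarily small error.

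The triple $(x,\rho_s,\rho_r)$ of a lottery over protocols is the average of their triples. In particular, for $\epsilon>0$, regrets of at most $\epsilon+\eta$ can be reduced to $\epsilon$ by playing the silent equilibrium with probability $\eta/(\epsilon+\eta)$.

\subsection{Welfare and the Value of Mediation}

Given a welfare function $w:T\times A\to[0,1]$, let $NE^w_\epsilon(\Gamma_{CT})$ and $NE^w_\epsilon(\Gamma_d)$ be the suprema of $w\cdot x$ over the $\epsilon$-equilibria of the two extensions. The \emph{value of mediation at tolerance $\epsilon$} is
\[
M^w_\epsilon(\Gamma):=\frac{NE^w_\epsilon(\Gamma_d)}{NE^w_\epsilon(\Gamma_{CT})},
\]
with $0/0=1$. The quantity $M^w(\Gamma)$ of~\cite{AGT} is $M^w_0(\Gamma)$.

Passing to a mediator that asks for the type and recommends an action does not increase either regret. For such a mediator, each regret is a sum of maxima of linear functions of the outcome. Hence the numerator is the value of a linear program of polynomial size, and the whole difficulty lies in the denominator.

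\section{Main Results}

We begin with the result that long conversations can be shortened.

\begin{theorem}\label{thm:short}
There is an absolute constant $C$ with the following property. Let $\Gamma$ be an information transmission game with $n$ types, let $\vec\sigma$ be any profile of $\Gamma_{CT}$, and let $0<\eta\le1/2$. Then there is a profile $\vec\sigma'$ with at most
\[
R(n,\eta):=C\,n\,\eta^{-3}\log(1/\eta)
\]
rounds such that $|x(\vec\sigma')-x(\vec\sigma)|\le\eta$ and $\rho_i(\vec\sigma')\le\rho_i(\vec\sigma)+\eta$ for $i\in\{s,r\}$.
\end{theorem}

Say that mediation is \emph{robustly valuable} for $w$ if $NE^w_\epsilon(\Gamma_{CT})<NE^w_0(\Gamma_d)$ for some $\epsilon>0$. This implies $M^w(\Gamma)>1$. Theorem~\ref{thm:short} characterizes this property in terms of conversations of explicit length.

\begin{corollary}\label{cor:char}
Mediation is robustly valuable for $w$ if and only if, for some $\epsilon\in(0,1/2]$, no $2\epsilon$-equilibrium of $\Gamma_{CT}$ with at most $R(n,\epsilon)$ rounds has welfare at least $NE^w_0(\Gamma_d)-2\epsilon$.
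\end{corollary}

Indeed, if mediation is robustly valuable then the condition holds for all small $\epsilon$. Conversely, the condition and Theorem~\ref{thm:short} give $NE^w_\epsilon(\Gamma_{CT})\le NE^w_0(\Gamma_d)-\epsilon$. The next result provides an algorithm.

\begin{theorem}\label{thm:alg}
Given $\Gamma$, $w$ and rationals $\epsilon,\eta\in(0,1/2]$, both $NE^w_\epsilon(\Gamma_{CT})$ and $M^w_\epsilon(\Gamma)$ can be computed with additive error $\eta$
\begin{itemize}
\item[(a)] in space polynomial in the input size, $1/\epsilon$ and $1/\eta$;
\item[(b)] in time polynomial in the same quantities, if $n$ is fixed;
\item[(c)] in time polynomial in the input size, if $k$, $\epsilon$ and $\eta$ are fixed.
\end{itemize}
\end{theorem}

Part (a) is matched by a hardness result, in which the welfare function can be the utility of either player.

\begin{theorem}\label{thm:hard}
For every language in PSPACE there is a polynomial time map from instances to pairs $(\Gamma,\epsilon)$, with $\epsilon>0$ and $1/\epsilon$ polynomially bounded, such that the following holds. Some exact equilibrium of $\Gamma_d$ gives the sender $7/8$ and the receiver $5/8$, and no $\epsilon'$-equilibrium of $\Gamma_d$, for any $\epsilon'\ge0$, exceeds either number by more than $\epsilon'$. Moreover:
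\begin{itemize}
\item[(a)] For yes-instances, an exact equilibrium of $\Gamma_{CT}$ with finitely many rounds gives the same payoffs.
\item[(b)] For no-instances, every $\epsilon$-equilibrium of $\Gamma_{CT}$ gives each player at most $9/16$.
\end{itemize}
\end{theorem}

We may take $\epsilon\le1/200$ here, so Theorems~\ref{thm:alg} and~\ref{thm:hard} imply the following.

\begin{corollary}
Given $\Gamma$, $w$ and $1/\epsilon$ in unary, the promise problem of distinguishing $M^w_\epsilon(\Gamma)\le1.01$ from $M^w_\epsilon(\Gamma)\ge1.1$ is PSPACE-complete, even for $w=u_s$ or $w=u_r$. For exact equilibria, it is PSPACE-hard to decide whether $M^w(\Gamma)=1$, and whether some mediated equilibrium Pareto-dominates all long cheap talk equilibria.
\end{corollary}

Finally, the factor $n$ in Theorem~\ref{thm:short} cannot be replaced by a smaller power of $n$, whatever the dependence on $\eta$.

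\begin{theorem}\label{thm:rounds}
For every $\gamma\in(0,1)$ there are $\epsilon>0$ and games with arbitrarily large $n$ (and $2^{O(n)}$ actions) with the following properties. The best mediated payoffs are $7/8$ for the sender and $5/8$ for the receiver, and an exact equilibrium of $\Gamma_{CT}$ with at most $n$ rounds attains both. Every $\epsilon$-equilibrium of $\Gamma_{CT}$ with at most $n^{1-\gamma}$ rounds gives each player at most $9/16$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:short}}\label{sec:short}

We do not edit the given conversation. Instead, we fix a linear objective and charge a small fee for every step of a protocol. The best net value is then concave in the belief, and concave in the sender's promised payoffs, up to one fee. Smoothing turns it into a function that has both properties exactly, and such a function bounds conversations of every length.

Fix $g\in[-1,1]^{T\times A}$ and $\lambda_s,\lambda_r\in[0,1]$. For a profile or a protocol, put
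\[
L:=g\cdot x-\lambda_s\rho_s-\lambda_r\rho_r .
\]
Let $R:=\lceil 6n\eta^{-3}(4\ln(1+1/\eta)+1)\rceil$, and let $W$ be the supremum of $L$ over protocols of depth at most $R$.

\begin{proposition}\label{prop:lagrange}
Every profile $\vec\sigma$ of $\Gamma_{CT}$ satisfies $L(\vec\sigma)\le W+23\eta$.
\end{proposition}

To see that this implies the theorem, note that the triples $(x,\rho_s,\rho_r)$ of lotteries over protocols of depth at most $R$ form a bounded convex set, and that $(g,\lambda_s,\lambda_r)$ ranges over a compact convex set. By the minimax theorem, a single protocol $\Pi$ of depth at most $R+1$ satisfies $L(\vec\sigma)-L(\Pi)\le24\eta$ for all $(g,\lambda_s,\lambda_r)$. This says that
\[
|x(\Pi)-x(\vec\sigma)|+(\rho_s(\Pi)-\rho_s(\vec\sigma))_++(\rho_r(\Pi)-\rho_r(\vec\sigma))_+\le24\eta .
\]
Making the lotteries rational and replacing $\eta$ by $\eta/25$ gives Theorem~\ref{thm:short}.

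We prove the proposition with two lemmas. For $p\in\mathbb{R}_+^T$ and $y\in\Delta(A)$, define
\[
\varphi(p,y):=\sum_tp_t\big(g(t,y)+\lambda_su_s(t,y)\big)-\lambda_r\max_{\alpha}\sum_tp_t\big(u_r(t,\alpha)-u_r(t,y)\big),
\]
and let $J_\Pi(p):=\sum_\ell\varphi(p\circ z_\ell,y_\ell)$. As functions of $p$, both $\varphi$ and $J_\Pi$ are positively homogeneous and $3$-Lipschitz in the $\ell_1$ norm, so they are bounded by $3|p|$ in absolute value. Also,
\[
L(\Pi)=J_\Pi(q)-\lambda_s\,q\cdot\val(\Pi).
\]
Let the fee be $\kappa:=6/R$, and put $\len_\Pi(p):=\sum_\ell|p\circ z_\ell|\operatorname{depth}(\ell)$. Let $D$ be the open convex set of vectors $a\in\mathbb{R}^T$ with $u_s(\cdot,y)<a$ for some $y$. On $\mathbb{R}_+^T\times D$, define
\[
F(p,a):=\sup\{J_\Pi(p)-\kappa\len_\Pi(p)\;:\;\val(\Pi)<a\}.
\]
Clearly $F$ is homogeneous in $p$ and nondecreasing in $a$. Moreover, $|F(p,a)|\le3|p|$, and $F(p,a)\ge\varphi(p,y)$ whenever $u_s(\cdot,y)<a$.

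\begin{lemma}\label{lem:fee}
The function $F$ is Borel, and
\begin{itemize}
\item[(a)] $F(p,a)\le W+\lambda_s\,q\cdot a+3|p-q|$;
\item[(b)] there are Borel functions $F_1$, concave in $p$, and $F_2$, concave in $a$, such that $F\le F_i\le F+\kappa|p|$ for $i=1,2$.
\end{itemize}
\end{lemma}

\begin{proof}
Each protocol contributes a function that is continuous on the open set $\{a>\val(\Pi)\}$ and equal to $-\infty$ elsewhere. So $F$ is lower semicontinuous, and hence Borel.

For (a), take $\Pi$ with $\val(\Pi)<a$. In each subtree rooted at depth $R$, fix any behavior of the sender and replace the subtree by a leaf carrying the resulting distribution of actions. The new protocol $\Pi'$ has $\val(\Pi')\le\val(\Pi)$, since every type could have behaved in that way. If the mass reaching depth $R$ under $p$ is $m$, then $J_\Pi(p)-J_{\Pi'}(p)\le6m=\kappa Rm\le\kappa\len_\Pi(p)$. Therefore
\[
J_\Pi(p)-\kappa\len_\Pi(p)\le J_{\Pi'}(q)+3|p-q|\le W+\lambda_s\,q\cdot a+3|p-q| .
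\]

For (b), taking suprema over finite decompositions and finite convex combinations, let
\[
F_1(p,a):=\sup_{\sum_jp^j=p}\ \sum_jF(p^j,a),\qquad F_2(p,a):=\sup_{\sum_j\pi_ja^j=a}\ \sum_j\pi_jF(p,a^j).
\]
Both are at least $F$. The first is homogeneous and superadditive in $p$, hence concave, and the second is a concave envelope in $a$. Now $F_1-\kappa|p|$ is the supremum that defines $F$, restricted to protocols whose root is a message node: type $t$ picks child $j$ with probability $p^j_t/p_t$. Likewise, $F_2-\kappa|p|$ is that supremum restricted to protocols whose root is a lottery node. This gives the upper bounds and lower semicontinuity.
\end{proof}

Let $K$ be the compact convex set of vectors $a\in[0,1]^T$ with $u_s(\cdot,y)\le a$ for some $y$.

\begin{lemma}\label{lem:smooth}
There is a bounded function $H$ on $\Delta(T)\times K$ that is concave in $p$, concave and nondecreasing in $a$, and satisfies
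\[
H(p,a)\ge\varphi(p,y)-9\eta\ \text{ whenever } u_s(\cdot,y)\le a,\qquad H(q,a)\le W+\lambda_s\,q\cdot a+14\eta .
\]
\end{lemma}

\begin{proof}
Take independent random variables $\xi_t,\zeta_t$ for $t\in T$. Each $\xi_t$ has the gamma distribution with shape $\eta^{-2}$ and mean $1$, and so has variance $\eta^2$. Each $\zeta_t$ has density $z^3e^{-z}/6$ on $z>0$, so that $\E\zeta_t=4$ and $\E\zeta_t^{-2}=1/6$. Put $\hat p_t:=p_t+\eta/n$. For a function $\Phi$ on $\mathbb{R}_+^T\times D$, write
\[
(S\Phi)(p,a):=\E\,\Phi(\xi\circ\hat p,\ a+\eta\zeta).
\]
The noise in $a$ is positive, so $a+\eta\zeta\in D$ for all $a\in K$. Define
\[
H:=SF+P,\qquad P(p,a):=\kappa\eta^{-2}\sum_t\Big(4\ln\frac{n\hat p_t}{\eta}+a_t(2-a_t)\Big).
\]
Both terms are bounded and nondecreasing in $a$ on $K$. By concavity of the logarithm and the choice of $R$, we have $0\le P\le\kappa\eta^{-2}n(4\ln(1+1/\eta)+1)\le\eta$. Also $\E|\xi\circ\hat p-p|\le\eta(1+\eta)+\eta\le3\eta$. The lower bound on $H$ now follows from $F\ge\varphi$, and the upper bound from Lemma~\ref{lem:fee}(a).

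It remains to prove concavity. Write $SF=SF_i-Se_i$, where $e_i:=F_i-F$ lies between $0$ and $\kappa|p|$, and extend $e_i$ by zero outside its domain. Since $SF_1$ is concave in $p$ and $SF_2$ is concave in $a$, it suffices to show that $P-Se_1$ is concave in $p$ and $P-Se_2$ is concave in $a$.

Move $p$ or $a$ along a line with direction $b$. Then $Se_i$ is the integral of the fixed function $e_i$ against the density $\psi$ of $(\xi\circ\hat p,a+\eta\zeta)$. This density is twice continuously differentiable along the line, with derivatives that are locally dominated by integrable functions with exponential tails. So we may differentiate twice under the integral. Where $\psi>0$ we have $\psi''\ge\psi\,(\ln\psi)''$, and elsewhere $\psi''=0$. As $e_i\ge0$, it follows that
\[
(Se_i)''\ge\E\big[e_i\cdot(\ln\psi)''\big].
\]

If $p$ moves, the part of $\ln\psi$ that varies is $-\eta^{-2}\sum_t(\ln\hat p_t+z_t/\hat p_t)$, where $z$ is the value of $\xi\circ\hat p$. Hence $(\ln\psi)''=\eta^{-2}\sum_t(b_t/\hat p_t)^2(1-2\xi_t)$. Since $\E[e_1\xi_t]\le\kappa(1+\eta)(1+\eta^2)\le2\kappa$, we get
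\[
(Se_1)''\ge-4\kappa\eta^{-2}\sum_t(b_t/\hat p_t)^2=P''.
\]
If $a$ moves, then $(\ln\psi)''=-3\eta^{-2}\sum_tb_t^2\zeta_t^{-2}$, and so
\[
(Se_2)''\ge-\tfrac12(1+\eta)\kappa\eta^{-2}\sum_tb_t^2\ge-2\kappa\eta^{-2}\sum_tb_t^2=P''.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lagrange}]
Let $h_m$ be the transcript of the first $m$ rounds under $\vec\sigma$. Let $p_m$ and $y_m$ be the conditional laws of the type and of the action given $h_m$. Let $a_m(t)$ be the supremum of the payoffs that type $t$ can get after $h_m$ against the receiver's strategy. Any type can obtain the action distribution $y_m$ by imitating a type drawn from $p_m$. Thus $u_s(\cdot,y_m)\le a_m$, and $a_m\in K$.

We claim that $H(p_m,a_m)$ is a supermartingale. Given $h_m$, the receiver's next message is independent of the type and of the sender's next message. So $p_{m+1}$ is determined by the latter. Let $\bar a$ be the expectation of $a_{m+1}$ given $h_m$ and the sender's next message. Then $\bar a\le a_m$, because every type is free to send that message. Using concavity in $a$, monotonicity, and concavity in $p$, in that order,
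\[
\E[H(p_{m+1},a_{m+1})\mid h_m]\le\E[H(p_{m+1},\bar a)\mid h_m]\le\E[H(p_{m+1},a_m)\mid h_m]\le H(p_m,a_m).
\]
By Lemma~\ref{lem:smooth}, $\E\varphi(p_m,y_m)\le W+\lambda_s\,q\cdot a_0+23\eta$ for every $m$.

The bounded martingales $p_m$ and $y_m$ converge almost surely to the posterior $p_\infty$ and the mixed action $y_\infty$ at the full transcript. So the same bound holds for $\E\varphi(p_\infty,y_\infty)$. Given the full transcript, the type and the action are independent. Moreover, $\rho_s=q\cdot a_0-u_s\cdot x$, and $\rho_r$ is at least the receiver's gain from changing only his action. Hence $L(\vec\sigma)\le\E\varphi(p_\infty,y_\infty)-\lambda_s\,q\cdot a_0\le W+23\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}

We reduce the problem to computing the number $W$ of Section~\ref{sec:short}, which we then do by dynamic programming over beliefs and promised payoffs.

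By the proof of Theorem~\ref{thm:short} and the last remark of Section~\ref{sec:protocols}, $NE^w_\epsilon(\Gamma_{CT})$ is the supremum of $w\cdot x$ over protocols with regrets at most $\epsilon$. The triples of protocols form a convex set, and the silent equilibrium satisfies both constraints with slack $\epsilon$. So Lagrange duality holds, with multipliers at most $1/\epsilon$. Taking $g=\epsilon w$ in the definition of $L$,
\[
NE^w_\epsilon(\Gamma_{CT})=\min_{\lambda_s,\lambda_r\in[0,1]}\Big(\lambda_s+\lambda_r+\epsilon^{-1}\sup_\Pi L(\Pi)\Big).
\]
The bracket is $O(1/\epsilon)$-Lipschitz in the multipliers, so it is enough to try polynomially many of them. By Proposition~\ref{prop:lagrange}, applied with a small multiple of $\epsilon\eta$ in place of $\eta$, it remains to approximate $W$ to within a small multiple of $\epsilon\eta$. The depth $R$ is polynomial in $n$, $1/\epsilon$ and $1/\eta$.

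For $p\in\Delta(T)$, let $Q_m(p,a)$ be the supremum of $J_\Pi(p)$ over protocols of depth at most $m$ with $\val(\Pi)\le a$, or $-\infty$ if there are none. Then
\[
W=\sup_{a\in[0,1]^T}\big(Q_R(q,a)-\lambda_s\,q\cdot a\big).
\]
The function $Q_m$ is nondecreasing in $a$. Where finite, it lies in $[-3,3]$ and is $3$-Lipschitz in $p$. The value $Q_0$ is that of a linear program, and $Q_{m+1}(p,a)$ is the supremum of the convex combinations
\[
\sum_j\pi_jQ_m(p^j,a)\ \text{ with }\sum_j\pi_jp^j=p,\qquad\sum_j\pi_jQ_m(p,a^j)\ \text{ with }\sum_j\pi_ja^j\le a .
\]
We may take $a^j\in[0,1]^T$, and $n+2$ terms suffice by Carath\'eodory's theorem.

Let $1/\delta$ be an integer and put $\delta':=(n+3)\delta$, with $(R+1)\delta'\le1$. Define $\hat Q_m$ by the same recursion with $n+2$ terms and the following changes. All beliefs, weights and promises have coordinates in $\delta\mathbb{Z}$, and promises lie in $[0,2]^T$. The constraint $\sum_j\pi_jp^j=p$ is replaced by a penalty of $3|p-\sum_j\pi_jp^j|$. Finally, $\hat Q_0$ is $Q_0$ rounded down to a multiple of $\delta$. By induction and the Lipschitz property, $\hat Q_m\le Q_m$. Conversely, for $m\le R$, $a\in[0,1]^T$, and grid points $p$ and $\tilde a\ge a+m\delta'\one$,
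\[
\hat Q_m(p,\tilde a)\ge Q_m(p,a)-\delta-12m\delta' .
\]
For the inductive step, round the weights within their support and round the $p^j$, each with $\ell_1$ error at most $(n+2)\delta$. In a combination of the first kind this loses at most $6\delta'$ in the sum and $6\delta'$ in the penalty. In one of the second kind, round each $a^j+m\delta'\one$ up to the grid. The new average is at most $a+(m+1)\delta'\one$, and the loss is at most $3\delta'$.

Thus, after rounding $q$, the function $\hat Q_R$ determines $W$ to within $O(R\delta')$, and a polynomially large $1/\delta$ suffices. All numbers involved have polynomially many bits. Evaluating the recursion depth first uses polynomial space. Tabulating it takes time $\delta^{-O(n^2)}$ times a polynomial. This proves (a) and (b) for $NE^w_\epsilon(\Gamma_{CT})$.

For (c), round the entries of $u_s$, $u_r$ and $w$ to multiples of $\delta$, where $\delta$ is now a small multiple of $\epsilon\eta$. Regrets change by at most $2\delta$, so by Section~\ref{sec:protocols} the value changes by $O(\delta/\epsilon)$. Then merge the types that have identical entries. This does not change the value, since a merged type can privately draw one of its constituents and play as she would. At most $(1+1/\delta)^{3k}$ types remain, and (b) applies.

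To pass to the ratio $M^w_\epsilon$, we must keep its denominator away from zero. Let $w_t:=\max_\alpha w(t,\alpha)$ and $\bar w:=\sum_tq_tw_t$. If $\bar w=0$ the ratio is $1$. Otherwise, replace the prior by $q'_t:=q_t(1+w_t/\bar w)/2$. Multiply both utilities at type $t$ by $q_t/(2q'_t)$, and the welfare by $q_t/(2q'_t\bar w)$. All entries remain in $[0,1]$. The regrets of every profile are halved and its welfare is divided by $2\bar w$, so the new game has the same ratio at tolerance $\epsilon/2$. Its denominator is at least $\epsilon/2$: with probability $\epsilon$ the sender reveals her type and the receiver maximizes $w$, and otherwise they play the silent equilibrium. Computing the denominator to within a small multiple of $\eta\epsilon^2$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:hard}}

The players will have to play out an interactive proof, in which the prover's moves must be fixed before the verifier's later coins are tossed. The difficulty is that nothing in $\Gamma_{CT}$ prescribes what messages mean or when they are sent. We use the receiver's incentives to force every move to be stored in his belief, and the sender's incentives to force the order of the moves. A mediator escapes the second constraint because it can toss all coins privately at the start.

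\subsection{A Family of Games}\label{sec:family}

In this section and the next we use utilities in $[-1,1]$. The map $u\mapsto(1+u)/2$ normalizes them and halves all regrets. It sends $3/4$, $1/4$ and $1/8$ to $7/8$, $5/8$ and $9/16$.

A \emph{reading} is a pair $v=(c,b)\in\{0,1\}^2$. A pair $\beta=(\beta_0,\beta_1)\in\{0,1\}^2$ \emph{fits} $(c,b)$ if $\beta_c=b$. Each reading is fit by two pairs, and no two readings are fit by the same two pairs. A game in the family is specified by the following data.
\begin{itemize}
\item A number $N$ of positions.
\item A set of \emph{records}. A record $\alpha$ has a domain $d(\alpha)\subseteq[N]$ and a reading $v_i(\alpha)=(c_i(\alpha),b_i(\alpha))$ for each $i\in d(\alpha)$.
\item A nonempty list $\cF$ of \emph{checks}. A check $f$ maps records to $[-1,1]$ and is \emph{anchored} at some $(i,v)$, meaning that $f(\alpha)=0$ unless $i\in d(\alpha)$ and $v_i(\alpha)=v$.
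\end{itemize}
For actions that are not records we set $d(\alpha)=\emptyset$ and $f(\alpha)=0$.

With probability $3/4$ the sender is a \emph{witness} $(i,\beta)$, uniform in $[N]\times\{0,1\}^2$. With probability $1/4$ she is a \emph{watcher} $(f,\pm)$, uniform in $\cF\times\{+,-\}$. For a witness $t=(i,\beta)$ with $i\in d(\alpha)$, let $\fit_\alpha(t)$ be the indicator that $\beta$ fits $v_i(\alpha)$, and let $\mis_\alpha(t):=1-\fit_\alpha(t)$. Both are $0$ for the other witnesses.

The actions are the records, two \emph{guesses} $+$ and $-$, a \emph{pass}, and \emph{objections} $(\alpha,\chi)$. Here $\alpha$ is a record and $\chi:d(\alpha)\times\{0,1\}^2\to\{-1,1\}$ is extended by $0$ to the other witnesses. Write $\bar\chi:=\frac1{2N}\sum_t\chi(t)\fit_\alpha(t)$. The utilities are as follows.
\[
\begin{array}{l|cc|cc}
 &\multicolumn{2}{c|}{u_s}&\multicolumn{2}{c}{u_r}\\
 &\text{witness}&(f,\pm)&\text{witness }t&\text{watcher}\\ \hline
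\text{record }\alpha&1&\pm f(\alpha)&-\frac12\mis_\alpha(t)&-1\\
\text{guess}&1&0&-1&1\text{ if her sign, else }-1\\
\text{objection }(\alpha,\chi)&0&0&-\frac12\mis_\alpha(t)+\frac1{16}(\chi(t)-\bar\chi)&0\\
\text{pass}&0&0&0&0
\end{array}
\]

For readings $\vec v=(v_1,\ldots,v_N)$, let $p^{\vec v}$ be the uniform belief on the $2N$ witnesses $(i,\beta)$ such that $\beta$ fits $v_i$.

\begin{lemma}\label{lem:obey}
A record that agrees with $\vec v$ on its domain is a best response to $p^{\vec v}$, and gives the receiver $0$.
\end{lemma}

\begin{proof}
Such a record gives $0$, and only an objection could give more. For an objection $(\alpha,\chi)$, let $m:=\sum_tp^{\vec v}_t\mis_\alpha(t)$. The sum of $|p^{\vec v}_t-\fit_\alpha(t)/(2N)|$ over the witnesses with position in $d(\alpha)$ is $2m$. So the objection gives at most $-m/2+2m/16\le0$.
\end{proof}

\begin{lemma}\label{lem:payoffs}
Consider an $\epsilon$-equilibrium of $\Gamma_d$ or $\Gamma_{CT}$, and let $G$ be the probability that a record is played, given that the sender is a witness. The sender gets at most $3/4+\epsilon$ and the receiver at most $1/4+\epsilon$. If $G\le1/100$ and $\epsilon\le1/100$, each gets at most $1/8$.
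\end{lemma}

\begin{proof}
The receiver can replace all records by a pass, so
\begin{equation}\label{eq:watch}
\Pr[\text{the sender is a watcher and a record is played}]\le\epsilon .
\end{equation}
Let $G_1$ and $G_2$ be the probabilities of a guess given a witness and given a watcher. The receiver can replace all guesses by a pass, so $3G_1\le G_2+4\epsilon$. The witnesses can imitate a random watcher, so $G_2\le G+G_1+4\epsilon/3$. Together these give $G_1\le G/2+8\epsilon/3$ and $G_2\le3G/2+4\epsilon$.

By~\eqref{eq:watch}, the sender gets at most $\frac34(G+G_1)+\epsilon$. This is at most $3/4+\epsilon$, and also at most $2G+3\epsilon$. An objection gives the receiver at most $1/8$, so he gets at most $\frac14G_2+\frac3{32}(1-G-G_1)$. This is at most $1/4+\epsilon$, and also at most $3/32+G+\epsilon$.
\end{proof}

\subsection{The Order of a Conversation}

Fix an $\epsilon$-equilibrium of $\Gamma_{CT}$. Let $\bP$ and $\bE$ refer to the play conditional on the sender being a witness, and let $\alpha$ be the action played. Let $\cH_m$ be generated by the first $m-1$ rounds and the sender's $m$-th message, with $\cH_0$ trivial. For a witness $t$, put $Z_m(t):=2N\,\bP[t\mid\cH_m]$. This is a bounded martingale that starts at $1/2$. The receiver's messages carry no information about the type, so also $Z_m(t)=2N\,\bP[t\mid h_m]$, where $h_m$ is the transcript of the first $m$ rounds. Define
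\[
\delta_i:=\bE\Big[\one\{i\in d(\alpha)\}\sum_\beta\big|Z_\infty(i,\beta)-\fit_\alpha(i,\beta)\big|\Big].
\]
For a check $f$, let $\osc(f)$ be the supremum minus the infimum of the expectation of $f(\alpha)$, over all ways in which the sender can talk against the receiver's strategy.

\begin{lemma}\label{lem:small}
The average of $\delta_i$ over $[N]$ is at most $43\epsilon$. The average of $\osc(f)$ over $\cF$ is at most $16\epsilon$.
\end{lemma}

\begin{proof}
The receiver can replace each record $\alpha$ by $(\alpha,\chi)$, where $\chi$ is the sign of $Z_\infty-\fit_\alpha$. He loses nothing against watchers and gains $\frac34\cdot\frac1{16}\cdot\frac1{2N}\sum_i\delta_i$ against witnesses. This gives the first claim.

The best payoffs available to $(f,+)$ and $(f,-)$ add up to $\osc(f)$, and each of these types has probability $1/(8|\cF|)$. By~\eqref{eq:watch}, watchers contribute at most $\epsilon$ to the sender's payoff. Hence $\sum_f\osc(f)/(8|\cF|)\le2\epsilon$.
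\end{proof}

Fix $\theta\in(0,1/4]$. Let $\tau_i$ be the first $m$ such that, for some reading $v$, both pairs $\beta$ that do not fit $v$ have $Z_m(i,\beta)<\theta$. Let $v_i^*=(c_i^*,b_i^*)$ be the first such reading in some fixed order. If there is no such $m$, put $\tau_i=\infty$ and $v_i^*=(0,0)$. We think of $\tau_i\ge1$ as the time at which position $i$ is settled. The next lemma says that records respect settled readings, and that a check anchored at $i$ cannot be predicted at the time when $i$ is settled.

\begin{lemma}\label{lem:timing}
Let $\omega_i:=2\theta+2\delta_i/\theta^2$.
\begin{itemize}
\item[(a)] $\bP[i\in d(\alpha)\text{ and }v_i(\alpha)\ne v_i^*]\le\omega_i$.
\item[(b)] If $f$ is anchored at $(i,v)$ and $X$ is $\cH_{\tau_i}$-measurable with $|X|\le1$, then $|\bE[Xf(\alpha)]|\le\osc(f)+\omega_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\tau=\tau_i$. If $\tau=\infty$ then, for every reading, the values $Z_\infty(i,\beta)$ of the two pairs that do not fit it add up to at least $\theta$. Therefore
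\begin{equation}\label{eq:never}
\bP[\tau=\infty,\ i\in d(\alpha)]\le\delta_i/\theta .
\end{equation}

Suppose that $\tau<\infty$, $i\in d(\alpha)$ and $v_i(\alpha)\ne v_i^*$. Some $\beta$ fits $v_i(\alpha)$ but not $v_i^*$, so
\[
1\le\sum_{\beta\text{ not fitting }v_i^*}Z_\infty(i,\beta)+\sum_\beta|Z_\infty(i,\beta)-\fit_\alpha(i,\beta)| .
\]
By optional stopping, the first sum has expectation at most $2\theta$ on $\{\tau<\infty\}$. So this case has probability at most $2\theta+\delta_i$. With~\eqref{eq:never}, this proves (a).

For (b), work on the event $\{\tau<\infty\}$ and let $h:=h_{\tau-1}$. Position $i$ is not settled at $h$. Hence we can choose, as a function of $h$, a witness $t(h)=(i,\beta)$ such that $\beta$ does not fit $v$ and $Z_{\tau-1}(t(h))\ge\theta$. Let $f_1:=\bE[f(\alpha)\mid\cH_\tau]$. Let $f_2$ be the expectation of $f(\alpha)$ when the sender follows the strategy of $t(h)$ from $h$ on.

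Consider a sender who imitates a uniformly random witness, but looks at each message before sending it. When she draws a message that would settle position $i$, she knows $f_1$ and $f_2$, and she has two options. She can send the message and go on as before, or she can discard it and follow $t(h)$ from the current round on. Conditional on $h$ and the drawn message, these options give $f$ the expectations $f_1$ and $f_2$. Comparing the strategy that always takes the larger with the one that always takes the smaller, we get
\[
\bE[|f_1-f_2|;\ \tau<\infty]\le\osc(f).
\]

Next we show that $f_2$ is small. Let $Y_m$ be $2N$ times the $\bP$-probability, given $h_m$, that $v_i(\alpha)=v$ and the sender is a witness $(i,\beta)$ with $\beta$ not fitting $v$. This is a nonnegative martingale with mean at most $\delta_i$, so $\bP[\sup_mY_m\ge\theta^2]\le\delta_i/\theta^2$. Since $f$ is anchored at $(i,v)$, we have $|f_2|\le\min(1,Y_{\tau-1}/\theta)$. Hence $\bE[|f_2|;\ \tau<\infty]\le\theta+\delta_i/\theta^2$. Using~\eqref{eq:never} on the event $\{\tau=\infty\}$,
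\[
|\bE[Xf(\alpha)]|\le\bE[|f_1|;\ \tau<\infty]+\delta_i/\theta\le\osc(f)+\omega_i.\qedhere
\]
\end{proof}

\subsection{The Reduction}\label{sec:reduction}

A \emph{circuit game} is a Boolean circuit whose inputs are set one at a time. Each input is either a fair \emph{coin} or a \emph{choice} of a player who sees all earlier inputs. The value of the game is the largest probability with which the player can make the output $1$. By Shamir's theorem~\cite{Shamir}, every language in PSPACE has a public-coin interactive proof with perfect completeness. Equivalently, it reduces in polynomial time to distinguishing circuit games of value $1$ from those of value at most $1/2$.

We modify the circuit game by adding a choice before all inputs and two coins after them. The new circuit accepts if the old one does, or if the new choice equals the sum of the two new coins modulo $2$. The value is now $1$ or at most $3/4$. Write the circuit with binary NAND gates. Number the inputs in their order and then the gates in topological order, as $1,\ldots,N$, with output $N$.

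We use the game of Section~\ref{sec:family} with the following data. A record is an assignment of readings to a four-element set $B\subseteq[N]$ whose bits $c_i$ satisfy two conditions: they respect every gate that lies in $B$ together with its arguments, and $c_N=1$ if $N\in B$. Write $\one_B$ for the indicator of $d(\alpha)=B$. For every position $i$ and reading $v$, the checks anchored at $(i,v)$ are
\begin{align*}
&\one\{v_i(\alpha)=v\}\,(\one_B-\one_{B'})&&\text{for all } B,B'\ni i,\\
&\one\{v_i(\alpha)=v\}\,\one_B\,(-1)^{c_j(\alpha)}&&\text{for all coins }j>i\text{ and all }B\ni i,j .
\end{align*}
Each record has $2^{16}$ objections, so the game has polynomial size.

\paragraph{The mediated equilibrium.}
If the sender reports a watcher, the mediator recommends guessing her sign. Suppose that she reports a witness $(i,\beta)$. The mediator tosses all coins, sets the first choice to the sum of the last two coins, sets all other choices to $0$, and evaluates the gates. This gives $c_1,\ldots,c_N$ with $c_N=1$. It sets $b_i=\beta_{c_i}$ and draws the other $b_j$ uniformly, obtaining readings $\vec v$. It then recommends the restriction of $\vec v$ to a uniformly random set $B$, which is a record.

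Given $\vec v$ and $B$, the posterior is $p^{\vec v}$. So the receiver is willing to play the records by Lemma~\ref{lem:obey}, and he is clearly willing to play the guesses. Witnesses get $1$, their maximum. For every reported witness, $B$ is independent of $\vec v$, and each coin $c_j$ is independent of each single earlier reading. So every check has mean zero, and watchers get $0$ from every report. This is an exact equilibrium with payoffs $3/4$ and $1/4$. The claimed upper bounds for $\Gamma_d$ are in Lemma~\ref{lem:payoffs}.

\paragraph{Yes-instances.}
Consider the following protocol. The sender either announces a sign, which the receiver then guesses, or asks to continue. Watchers announce their signs and witnesses continue. Then, for $i=1,\ldots,N$:
\begin{enumerate}
\item The bit $c_i$ is set by a fair lottery if $i$ is a coin, by a winning strategy if it is a choice, and by evaluation if it is a gate.
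\item The sender announces a bit $b_i$. A witness $(i,\beta)$ announces $\beta_{c_i}$, and the other witnesses announce a uniform bit.
\end{enumerate}
Finally, a lottery selects $B$ uniformly, and the receiver plays the restriction of $\vec v$ to $B$.

Whatever bits the sender announces, this restriction is a record. Also, $B$ is drawn after $\vec v$ is fixed, and each coin is drawn after all earlier readings are fixed. So every check has mean zero under every strategy of the sender, and no type gains by deviating. The final posterior is $p^{\vec v}$, so by Lemma~\ref{lem:obey} the receiver does not gain either. This proves (a).

\paragraph{No-instances.}
Let $\theta$ be a small constant multiple of $N^{-6}$, and let $\epsilon:=\theta^3/(43N|\cF|)$. Fix an $\epsilon$-equilibrium of $\Gamma_{CT}$. By Lemma~\ref{lem:small}, $\delta_i\le\theta^3$ and $\osc(f)\le\theta$ for all $i$ and $f$, so $\omega_i\le4\theta$. Sum Lemma~\ref{lem:timing}(b) over the four readings. For every $\cH_{\tau_i}$-measurable $X$ with $|X|\le1$, we get
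\begin{align}
|\bE[X(\one_B-\one_{B'})]|&\le20\theta&&\text{if }B,B'\ni i,\label{eq:swap}\\
|\bE[X\one_B(-1)^{c_j(\alpha)}]|&\le20\theta&&\text{if $j>i$ is a coin and }B\ni i,j.\label{eq:coin}
\end{align}

Let $V_j(c_1,\ldots,c_j)$ be the value of the circuit game when its first $j$ positions are given these values, whether or not they respect the gates. Thus $V_0\le3/4$ and $V_N=c_N$. Put $U_j:=V_j(c_1^*,\ldots,c_j^*)-V_0$. We follow the expectation of $U_j$ on an event that changes with $j$, using~\eqref{eq:swap} to move from one domain to the next.

Let $l_j$ be the position among $1,\ldots,j$ with the largest $\tau_i$, with ties going to the smallest position. On $\{l_j=i\}$, all of $\tau_1,\ldots,\tau_j$ are at most $\tau_i$. So if $X$ is a function of $(\tau_1,c_1^*),\ldots,(\tau_j,c_j^*)$, then $X\one\{l_j=i\}$ is $\cH_{\tau_i}$-measurable. Choose four-element sets $B_i\ni i,N$. For $i<j$, choose a four-element set $B_{ij}$ that contains $i$, $j$ and, if $j$ is a gate, its arguments. Define the indicators
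\[
I_j:=\sum_{i\le j}\one\{l_j=i\}\one_{B_i},\qquad I'_j:=\sum_{i<j}\one\{l_{j-1}=i\}\one_{B_{ij}} .
\]
Let $j\ge2$. If $X$ is a function of $c_1^*,\ldots,c_{j-1}^*$ and $X'$ is a function of $c_1^*,\ldots,c_j^*$, both with values in $[-1,1]$, then
\begin{equation}\label{eq:hybrid}
|\bE[X(I_{j-1}-I'_j)]|\le20N\theta,\qquad|\bE[X'(I_j-I'_j)]|\le40N\theta .
\end{equation}
For the first bound, apply~\eqref{eq:swap} at position $i$ on each event $\{l_{j-1}=i\}$. For the second, split into the events $\{l_{j-1}=i,\ l_j=i'\}$ with $i'\in\{i,j\}$, and apply~\eqref{eq:swap} at position $i'$, which lies in both $B_{i'}$ and $B_{ij}$.

We claim that $\bE[(U_j-U_{j-1})I'_j]\le O(N\theta)$. There are three cases.
\begin{itemize}
\item \textbf{$j$ is a choice.} Then $U_j\le U_{j-1}$.
\item \textbf{$j$ is a gate.} Then $U_j=U_{j-1}$ unless $c^*$ violates the gate. If $I'_j=1$, the record played respects the gate. So a violation means that the record disagrees with $c^*$ at $j$ or at one of its arguments. By Lemma~\ref{lem:timing}(a), this has probability at most $12\theta$.
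\item \textbf{$j$ is a coin.} Then $U_j-U_{j-1}=X(-1)^{c_j^*}$ for a function $X$ of $c_1^*,\ldots,c_{j-1}^*$ with $|X|\le1$. By Lemma~\ref{lem:timing}(a), replacing $c_j^*$ by $c_j(\alpha)$ changes the expectation by at most $8\theta$. Applying~\eqref{eq:coin} on each event $\{l_{j-1}=i\}$ bounds the result by $20N\theta$.
\end{itemize}
Position $1$ is a choice, so $U_1\le0$. Adding up the claim and~\eqref{eq:hybrid} over $j$ gives $\bE[U_NI_N]\le O(N^2\theta)$.

On the other hand, if $I_N=1$ then the record played has $c_N(\alpha)=1$. Outside an event of probability $4\theta$, this implies $U_N=1-V_0\ge1/4$. Hence $\bE[I_N]=O(N^2\theta)$. By~\eqref{eq:hybrid} with $X=X'=1$, also $\bE[\one_{B_1}]=\bE[I_1]=O(N^2\theta)$. For any four-element set $B$ there is another that meets both $B$ and $B_1$, so~\eqref{eq:swap} gives $\bE[\one_B]=O(N^2\theta)$. Summing over $B$, we obtain $G=O(N^6\theta)\le1/100$. Lemma~\ref{lem:payoffs} now proves (b).\qed

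\section{Proof of Theorem~\ref{thm:rounds}}

We use the same family of games, with every position a coin. Checks that link $i$ to $j$ force $i$ to be settled before $j$. With a constant tolerance, a constant fraction of these requirements may fail. We therefore need a sparse set of pairs that forces a long conversation even after such failures.

\begin{lemma}\label{lem:graph}
For every $\gamma\in(0,1)$ there is $\nu>0$ such that, for every large power of two $N$, there is a list $E$ of $\lceil\nu^{-2}N\ln N\rceil$ pairs $i<j$ from $[N]$ with the following properties. Each position lies in at most $4|E|/N$ pairs. If $\phi$ maps $[N]$ to a linearly ordered set, and $\phi(i)<\phi(j)$ for all but a $\nu$ fraction of the pairs, then $\phi$ takes at least $N^{1-\gamma}$ values.
\end{lemma}

\begin{proof}
Let $h_2$ be the binary entropy function, and choose $\nu\le1/4$ with $h_2(\sqrt\nu)\le\gamma$. Identify $[N]$ with $\{0,1\}^m$ in lexicographic order. To draw a pair, choose a uniform length in $\{0,\ldots,m-1\}$ and a uniform string $z$ of that length, and let $i$ and $j$ be independent uniform extensions of $z0$ and $z1$. Let $E$ consist of independent draws.

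A given position lies in a random pair with probability $2/N$, so the first property holds with high probability by Chernoff's bound. There are at most $N^N$ order types of maps $\phi$. By Hoeffding's inequality, with probability at least $1-N^NN^{-2N}$, every $\phi$ that fails on at most a $\nu$ fraction of $E$ fails on a random pair with probability at most $2\nu$.

Fix such a $\phi$. Let $o_z$ be the overlap (one minus the total variation distance) of the laws of $\phi(i)$ and $\phi(j)$ given $z$. With probability $o_z^2$ both values are drawn from the common part of these laws, and then $\phi(i)\ge\phi(j)$ with probability at least $1/2$. So $\E o_z^2\le4\nu$, and $\E o_z\le2\sqrt\nu$.

Now let $Y$ be uniform in $\{0,1\}^m$. Given that $Y$ starts with $z$, its next bit can be guessed from $\phi(Y)$ with error probability $o_z/2$. By the chain rule, Fano's inequality and concavity, the entropy of $Y$ given $\phi(Y)$ is at most $m\,h_2(\sqrt\nu)\le\gamma m$. So $\phi(Y)$ has entropy at least $(1-\gamma)m$.
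\end{proof}

Take $E$ from Lemma~\ref{lem:graph}, with $\gamma/2$ in place of $\gamma$. Let the records be all assignments of readings to the whole of $[N]$. Let the checks be
\[
f_{ijv}(\alpha):=\one\{v_i(\alpha)=v\}(-1)^{c_j(\alpha)}
\]
for all $(i,j)\in E$ and all readings $v$. The game has $n=4N+8|E|=O(N\log N)$ types, where the constant depends on $\gamma$. The protocol for yes-instances in Section~\ref{sec:reduction}, with every position a coin and no final lottery, is an exact equilibrium with $2N+1\le n$ rounds. Its payoffs are $3/4$ and $1/4$, which are the best mediated payoffs by Lemma~\ref{lem:payoffs}.

Consider an $\epsilon$-equilibrium with $R$ rounds, where $\epsilon\le1/100$, in which some player gets more than $1/8$. By Lemma~\ref{lem:payoffs}, $G>1/100$. Let $\theta:=\epsilon^{1/3}$. For $(i,j)\in E$, the variable $X:=\one\{\tau_j\le\tau_i\}(-1)^{c_j^*}$ is $\cH_{\tau_i}$-measurable. By the two parts of Lemma~\ref{lem:timing},
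\[
\bP[\alpha\text{ is a record},\ \tau_j\le\tau_i]\le\sum_v\bE[Xf_{ijv}(\alpha)]+2\omega_j\le\sum_v\osc(f_{ijv})+4\omega_i+2\omega_j .
\]
By Lemma~\ref{lem:small} and the first property of $E$, the average of the right side over $E$ is $O(\epsilon^{1/3})$, with an absolute constant. Since $G>1/100$, there is a play in which $\tau_j\le\tau_i$ for only an $O(\epsilon^{1/3})$ fraction of the pairs. Choose $\epsilon$ so that this fraction is at most $\nu$. In that play the map $i\mapsto\tau_i$ takes at least $N^{1-\gamma/2}$ values, all in $\{1,\ldots,R,\infty\}$. Hence $R\ge N^{1-\gamma/2}-1>n^{1-\gamma}$ for large $N$.\qed

\section{Conclusion and Further Work}

For approximate equilibria, the comparison between mediation and long cheap talk is a finite problem. At a fixed precision, a number of rounds linear in the number of types is enough, and no smaller power of the number of types is. The value of mediation can be approximated in polynomial space, and doing so is PSPACE-complete, although the mediated optimum is only a linear program.

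Our algorithm needs $\epsilon>0$. Running it with smaller and smaller tolerances eventually certifies every game in which mediation is robustly valuable, but it does not decide whether $M^w(\Gamma)=1$ for exact equilibria. We also do not know the right dependence on $\eta$ in Theorem~\ref{thm:short}, or whether Theorem~\ref{thm:hard} holds for a constant tolerance.

\begin{thebibliography}{99}
\bibitem{AGT} I. Arieli, I. Geffner and M. Tennenholtz. The value of mediation in long cheap talk. arXiv:2312.14793, 2023.
\bibitem{AMT} I. Ashlagi, D. Monderer and M. Tennenholtz. On the value of correlation. \emph{Journal of Artificial Intelligence Research} 33, 2008.
\bibitem{AH86} R. Aumann and S. Hart. Bi-convexity and bi-martingales. \emph{Israel Journal of Mathematics} 54, 1986.
\bibitem{AH03} R. Aumann and S. Hart. Long cheap talk. \emph{Econometrica} 71, 2003.
\bibitem{AM} R. Aumann and M. Maschler, with R. Stearns. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
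\bibitem{BTXZ} Y. Babichenko, I. Talgam-Cohen, H. Xu and K. Zabarnyi. Algorithmic cheap talk. arXiv:2311.09011, 2023.
\bibitem{BKMN} S. Basu, H. Amini Khorasgani, H. Maji and H. Nguyen. Solving polynomial inequalities over spaces of convex sets and applications. arXiv:2608.07794, 2026.
\bibitem{BS} M. Braverman and J. Schneider. Information complexity is computable. arXiv:1502.02971, 2015.
\bibitem{CD} R. Corrao and Y. Dai. Mediated communication with transparent motives. \emph{ACM Conference on Economics and Computation}, 2023.
\bibitem{CS} V. Crawford and J. Sobel. Strategic information transmission. \emph{Econometrica} 50, 1982.
\bibitem{DW} G. Dolzmann and N. Walkington. Estimates for numerical approximations of rank one convex envelopes. \emph{Numerische Mathematik} 85, 2000.
\bibitem{Forges} F. Forges. Equilibria with communication in a job market example. \emph{Quarterly Journal of Economics} 105, 1990.
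\bibitem{GHPS} M. Goltsman, J. H\"orner, G. Pavlov and F. Squintani. Mediation, arbitration and negotiation. \emph{Journal of Economic Theory} 144, 2009.
\bibitem{KM} V. Krishna and J. Morgan. The art of conversation: eliciting information from experts through multi-stage communication. \emph{Journal of Economic Theory} 117, 2004.
\bibitem{Krylov} N. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probability Theory and Related Fields} 117, 2000.
\bibitem{PSSZ} R. Paes Leme, J. Schneider, H. Shang and S. Zheng. Bayesian conversations. arXiv:2307.08827.
\bibitem{Papadimitriou} C. Papadimitriou. Games against nature. \emph{Journal of Computer and System Sciences} 31, 1985.
\bibitem{Salamanca} A. Salamanca. The value of mediated communication. \emph{Journal of Economic Theory} 192, 2021.
\bibitem{Schnitger} G. Schnitger. On depth-reduction and grates. \emph{IEEE Symposium on Foundations of Computer Science}, 1983.
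\bibitem{Shamir} A. Shamir. IP = PSPACE. \emph{Journal of the ACM} 39, 1992.
\bibitem{Wiesner} S. Wiesner. Conjugate coding. \emph{SIGACT News} 15, 1983.
\end{thebibliography}

\end{document}
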